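# A Short Proof of the DSIC, MMIC and OCA Impossibility for Finite Blocks

Claude

*Autonomous unpublished manuscript*

## Abstract

Blockchains sell block space through transaction fee mechanisms (TFMs). Gafni and Yaish [GY24] showed that a deterministic single-item TFM never allocates if it is incentive compatible for the bidders (DSIC) and the miner (MMIC), and resists off-chain agreements between the miner and one bidder (1-OCA-proof). Their proof, like the independent one of Chung, Roughgarden and Shi [CRS24], determines the structure of the allocation and burn rules and then applies Myerson's lemma. We derive the theorem by evaluating one inequality at four bid vectors, with no characterization and no payment formula. As in [GY24], mechanisms are anonymous, individually rational and burn-balanced, and values are unbounded. The argument tolerates any fixed additive error in the three incentive conditions. A limiting version gives a short proof of the impossibility in [CRS24] for randomized mechanisms with finite blocks, where coalitions of all sizes are allowed.

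## 1 Introduction

A TFM decides which transactions enter a block, what their senders pay, and how much of the payment is burnt. The miner who runs it can ignore bids, invent bids, and make side deals with bidders. Roughgarden [Rou21] proposed three requirements for this setting, DSIC, MMIC and OCA-proofness, and asked whether they can hold together when block space is scarce.

The main theorem of Gafni and Yaish [GY24, Theorem 4.7] says that they cannot for deterministic single-item mechanisms, even if the miner colludes with only one bidder. The known proofs find out exactly what the winner pays and how much is burnt. We show that rough estimates suffice. The following results are for anonymous, individually rational, burn-balanced mechanisms with values in $[0,\infty)$.

- In Theorem 3.1, we reprove that a deterministic single-item DSIC+MMIC+1-OCA-proof mechanism never allocates. The proof uses only the definitions.
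- In Corollary 3.4, we reach the same conclusion for deterministic single-item mechanisms when each of the three conditions may fail by a fixed additive amount.
- In Theorem 4.2, we reprove the result of [CRS24] that a randomized DSIC+MMIC+OCA-proof mechanism with finite block size never allocates. Here OCA-proofness is required for coalitions of every size.

### 1.1 Technical Overview

Suppose that some bid $w$ wins in some situation. Any bidder can stage that situation with the miner's help, so by 1-OCA-proofness the honest joint utility is always within $w$ of the highest value. Now consider bids that are distinct positive multiples of some $T>w$. Choosing the wrong winner, choosing no winner, or burning $T$ would each lose more than $w$. So the highest bid wins and less than $T$ is burnt.

It follows that a bidder with value $4T$ pays at most $T$ when alone, and at least $2T$ against a bid of $3T$. The difference exceeds the burn, so the miner profits by faking the bid $3T$.

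For randomized mechanisms we let $T\to\infty$. The burn becomes negligible relative to $T$, and by MMIC so does the payment of a high bidder. Every bidder can then imitate a high bidder almost for free, which overfills the block.

### 1.2 Related Work

#### Earlier Proofs

Gafni and Yaish [GY24] characterize deterministic 1-OCA-proof mechanisms, first for one bidder and then for many (their Lemmas 4.3 and 4.4). They identify those that are DSIC, using Myerson's lemma [Mye81], and those that are MMIC (Theorems 4.5 and 4.6). The impossibility follows by intersecting the two classes.

The simplest earlier proof we know is that of Chung, Roughgarden and Shi [CRS24, Section 4]. It covers deterministic mechanisms of any finite block size and assumes *global SCP*, their name for what is called OCA-proofness here. One lemma swaps two bids to show that the winners are the highest bidders. A second shows that the burn depends only on the number of winners. The proof then shows that high values force the maximum number of winners, computes their payments by Myerson's lemma, and raises the price with a fake bid. In the single-item setting, our inequality (1) replaces both lemmas and the high-value step, and two instances of the definition of DSIC replace Myerson's lemma.

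The same authors handle randomized mechanisms by a separate, longer argument [CRS24, Theorem 5.6]. They also treat non-truthful bidding strategies, which we do not consider.

#### Borrowed Ideas

Both papers stage a winning outcome with fake bids, and both end with a fake runner-up bid, the classical attack on the second-price auction. Taking values that are large compared with the burn appears in [CRS24, Theorem 4.3]. Bounding payments through a few widely separated values is a familiar device in mechanism design; see, e.g., Ron [Ron23]. Our contribution is to observe that spacing the bids makes the structural results unnecessary.

In Section 4, the use of MMIC follows [GY24, Claim 5.11]. That section is also related to their treatment of scale-invariant mechanisms [GY24, Corollary 5.6], where the burn and a lone bidder's payment are zero. We show that without scale invariance both are still negligible at large scales.

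## 2 Model and Preliminaries

We work in the model of [GY24], allowing a general block size for use in Section 4.

### 2.1 Transaction Fee Mechanisms

A mechanism receives a finite vector $\mathbf b$ of bids in $[0,\infty)$, of any length. It outputs allocation probabilities $a_i(\mathbf b)\in[0,1]$, expected payments $p_i(\mathbf b)\ge 0$, and an expected total burn $\beta(\mathbf b)$.

The mechanism has *block size* $k\ge1$ if always $\sum_i a_i(\mathbf b)\le k$, and is *single-item* if $k=1$. It is *deterministic* if always $a_i(\mathbf b)\in\{0,1\}$, and *trivial* if always $a_i(\mathbf b)=0$.

**Definition 2.1 (Basic Properties).** All mechanisms are assumed to satisfy:

- *Individual rationality:* $p_i(\mathbf b)\le b_i\,a_i(\mathbf b)$. In particular, losing bids pay nothing.
- *Burn balance:* $0\le\beta(\mathbf b)\le\sum_i p_i(\mathbf b)$.
- *Anonymity:* permuting the bids permutes the allocations and payments, and preserves the burn.

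**Definition 2.2 (Deviations and Utilities).** Let the real bidders have values $\mathbf v=(v_1,\dots,v_n)$. In a *deviation* of the miner with a set $C$ of bidders, the members of $C$ bid as they wish and the others bid their values. The miner omits any real bids it chooses and adds any fake bids. The mechanism runs on the resulting vector $\mathbf b$, and omitted bidders have $a_i=p_i=0$. The utilities are

$$
\begin{aligned}
u_i(\mathbf b;v_i)&=v_i\,a_i(\mathbf b)-p_i(\mathbf b),\\
u_{miner}(\mathbf b;\mathbf v)&=\sum_{i=1}^n p_i(\mathbf b)-\beta(\mathbf b),\\
u_{joint}(\mathbf b;\mathbf v)&=u_{miner}(\mathbf b;\mathbf v)+\sum_{i=1}^n u_i(\mathbf b;v_i)=\sum_{i=1}^n v_i\,a_i(\mathbf b)-\beta(\mathbf b).
\end{aligned}
$$

The sums run over real bidders, since the miner pays itself for fake bids and loses only the part that is burnt.

### 2.2 The TFM Desiderata

**Definition 2.3 (DSIC).** For all $i$, $v_i$, $b_i$ and $\mathbf b_{-i}$,
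$$u_i(v_i,\mathbf b_{-i};v_i)\ge u_i(b_i,\mathbf b_{-i};v_i).$$

**Definition 2.4 (MMIC).** For every $\mathbf v$ and every deviation $\mathbf b$ of the miner alone,
$$u_{miner}(\mathbf v;\mathbf v)\ge u_{miner}(\mathbf b;\mathbf v).$$

**Definition 2.5 ($c$-OCA-proof).** For every $\mathbf v$ and every deviation $\mathbf b$ of the miner with a set $C$ of at most $c$ bidders,
$$u_{joint}(\mathbf v;\mathbf v)\ge u_{miner}(\mathbf b;\mathbf v)+\sum_{i\in C}u_i(\mathbf b;v_i).$$
A mechanism is *OCA-proof* if this holds for every $c$.

**Remark 2.6.** In [GY24], an omitted bid is written as $0$. The burn there is specified per bidder, with $\beta$ being the sum, and DSIC includes a strictness clause that we do not need. Our hypotheses are therefore no stronger than theirs.

## 3 Deterministic OCA-proof Mechanisms

**Theorem 3.1** ([GY24, Theorem 4.7])**.** *A deterministic single-item mechanism that has the basic properties and is DSIC, MMIC and 1-OCA-proof is trivial.*

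*Proof.* Suppose that a bid $w$ wins against some other bids $\mathbf z$ (possibly none), and fix $T>w$.

Given any values $\mathbf v$, a bidder of highest value can bid $w$ while the miner omits the other real bids and adds $\mathbf z$ as fake bids. By anonymity she wins. She pays at most $w$, and the miner's utility is nonnegative by burn balance, as no other bid pays anything. Hence 1-OCA-proofness gives

$$u_{joint}(\mathbf v;\mathbf v)>\max\mathbf v-T. \tag{1}$$

The left side is the winner's value minus the burn, or $0$ if nobody wins. In each of the vectors

$$(T),\qquad(4T),\qquad(2T,3T),\qquad(4T,3T),$$

the highest value is at least $T$ and exceeds any other value by $T$. So in each of them, (1) forces the highest bidder to win, with a burn of less than $T$. We now make three comparisons.

1. A lone bidder with value $4T$ wins by bidding truthfully, but could also win by bidding $T$ and pay at most $T$. By DSIC, $p_1(4T)\le T$.
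2. A bidder with value $2T$ loses against $3T$, but could win by bidding $4T$. By DSIC, $p_1(4T,3T)\ge 2T$.
3. If the only real bid is $4T$, an honest miner earns at most $p_1(4T)\le T$. Adding the fake bid $3T$ earns it
$$p_1(4T,3T)-\beta(4T,3T)>2T-T=T.$$

This contradicts MMIC. ∎

The trivial mechanism has no payments or burn, so it satisfies Definitions 2.3–2.5. It is thus the only such deterministic single-item mechanism.

**Example 3.2.** Each comparison rules out a familiar auction. Let the highest bid win, with ties broken by index and nothing burnt. Charging the winner her bid violates only the first comparison. Charging her nothing violates only the second. Charging her the second-highest bid passes both, and is open to the fake bid in the third.

**Remark 3.3 (Ties).** Taken literally, anonymity prevents a deterministic single-item mechanism from allocating at $(T,T)$, which already conflicts with (1). The proof does not exploit this, and it remains valid when ties are broken arbitrarily.

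To see this, require anonymity of allocations and payments only for bids that differ from all other bids. For $w'>w$, add the DSIC inequality for value $w$ and bid $w'$ to the one for value $w'$ and bid $w$. This gives
$$(w'-w)\big(a_i(w',\mathbf z)-a_i(w,\mathbf z)\big)\ge0.$$
So we may raise $w$ above every entry of $\mathbf z$ without lowering its allocation. With this choice, the proofs of Theorems 3.1 and 4.2 apply anonymity only to untied bids.

Since the proof uses only estimates, it also absorbs additive errors.

**Corollary 3.4.** *Fix $\varepsilon\ge0$. Suppose that a deterministic single-item mechanism has the basic properties and satisfies every DSIC, MMIC and 1-OCA inequality up to an additive error of $\varepsilon$, for all values in $[0,\infty)$. Then it is trivial.*

*Proof.* Repeat the proof of Theorem 3.1 with $T>w+4\varepsilon$. The first deviation gives $u_{joint}(\mathbf v;\mathbf v)\ge\max\mathbf v-w-\varepsilon$. So the four vectors have the same winners as before, with burn at most $w+\varepsilon$. The DSIC comparisons give $p_1(4T)\le T+\varepsilon$ and $p_1(4T,3T)\ge2T-\varepsilon$. The fake bid therefore raises the miner's utility by at least
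$$(2T-\varepsilon)-(w+\varepsilon)-(T+\varepsilon)=T-w-3\varepsilon>\varepsilon,$$
a contradiction. ∎

## 4 Randomized OCA-proof Mechanisms

A randomized mechanism need not allocate to any bid with probability $1$, so the derivation of (1) no longer applies. We replace it with a standard fact about optimization: as the stakes grow, the optimal choice nearly maximizes the gain, and its cost becomes negligible.

**Lemma 4.1.** *Let $g,h$ be real functions on a set $S$, with $G=\sup g<\infty$ and $h\ge0$. Suppose that $s_T$ maximizes $Tg-h$ for each $T>0$. Then $g(s_T)\to G$ and $h(s_T)/T\to0$ as $T\to\infty$.*

*Proof.* For each fixed $s\in S$, the optimality of $s_T$ gives
$$\big(G-g(s_T)\big)+\frac{h(s_T)}{T}\le\big(G-g(s)\big)+\frac{h(s)}{T}.$$
The limit superior of the left side is thus at most $G-g(s)$, which can be made arbitrarily small. Both terms on the left are nonnegative, so both tend to $0$. ∎

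**Theorem 4.2** (cf. [CRS24, Theorem 5.6])**.** *A possibly randomized mechanism with finite block size $k$ that has the basic properties and is DSIC, MMIC and OCA-proof is trivial.*

*Proof.* Suppose that a bid $w$ is allocated with probability $\alpha>0$ against some bids $\mathbf z$. Fix an integer $n>2k/\alpha$, and let $\mathbf v=(n,1,\dots,1)$ have $n$ entries. All asymptotics are for $T\to\infty$ with $n$ fixed.

*The burn is negligible.* Let $S$ be the set of deviations of the miner with all $n$ bidders. Since every bidder may bid anything, $S$ does not depend on their values. Put
$$g(\mathbf b)=\sum_{i=1}^n v_i\,a_i(\mathbf b)\le nk,\qquad h(\mathbf b)=\beta(\mathbf b).$$
We have $G\ge n\alpha$, because bidder 1 can bid $w$ while the miner replaces the other bids with $\mathbf z$. Under the values $T\mathbf v$ the joint utility is $Tg-h$, and by OCA-proofness the honest vector $T\mathbf v$ maximizes it. Lemma 4.1 yields

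$$\beta(T\mathbf v)=o(T),\qquad n\,a_1(T\mathbf v)+k\ \ge\ g(T\mathbf v)\ \ge\ n\alpha-o(1). \tag{2}$$

*The high bidder's payment is negligible.* By DSIC for a lone bidder with value $nT$, the bid $t=nT$ maximizes $T\cdot n\,a_1(t)-p_1(t)$. Lemma 4.1 gives $p_1(nT)=o(T)$. An honest miner earns at most this amount from her. The miner could instead add $n-1$ fake bids equal to $T$, so MMIC gives

$$p_1(T\mathbf v)\le\beta(T\mathbf v)+p_1(nT)=o(T). \tag{3}$$

*The block overflows.* Let all $n$ bidders have value $T$. By anonymity, any bidder $i$ who raises her bid to $nT$ is allocated with probability $a_1(T\mathbf v)$ and pays $p_1(T\mathbf v)$. Her truthful utility is at most $T\,a_i(T,\dots,T)$. So DSIC, (2) and (3) give
$$a_i(T,\dots,T)\ \ge\ a_1(T\mathbf v)-\frac{p_1(T\mathbf v)}{T}\ \ge\ \alpha-\frac kn-o(1).$$
Summing over $i$ gives $k\ge n\alpha-k-o(1)$, which contradicts $n\alpha>2k$. ∎

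## 5 Discussion

The deterministic impossibility comes from a mismatch of scales. One winning bid bounds the burn at every honest bid vector, while the price needed to deter a losing bidder grows with the competition. The miner keeps the difference, and so gains by inventing competition.

Our route does not recover the characterizations in [GY24], which describe what remains possible when DSIC or MMIC is dropped. It also relies on large values being available, as they are in the models of [GY24] and [CRS24]. Finally, Theorem 3.1 needs only one colluding bidder, whereas Theorem 4.2 uses all $n$. We do not know whether 1-OCA-proofness suffices in the randomized case.

## References

[CRS24] Hao Chung, Tim Roughgarden and Elaine Shi. *Collusion-Resilience in Transaction Fee Mechanism Design.* 2024. arXiv:2402.09321.

[GY24] Yotam Gafni and Aviv Yaish. *Barriers to Collusion-resistant Transaction Fee Mechanisms.* 2024. arXiv:2402.08564.

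[Mye81] Roger B. Myerson. *Optimal Auction Design.* Mathematics of Operations Research 6(1):58–73, 1981.

[Ron23] Shiri Ron. *Impossibilities for Obviously Strategy-Proof Mechanisms.* 2023. arXiv:2311.02589.

[Rou21] Tim Roughgarden. *Transaction Fee Mechanism Design.* EC 2021. arXiv:2106.01340.
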